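# Quantum enhanced Markov chains with finite-time quenches mix exponentially slowly on spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-enhanced Markov chain Monte Carlo draws its proposals from a measured transverse-field quench. Orfi and Sels bounded the long-time spectral gap of this chain by inverse participation ratios, which gives an exponentially small gap if the quench is assumed to be fully ergodic. Here exponential bounds are proved for the spin glasses they studied, with no assumption on the eigenstates. For the Sherrington-Kirkpatrick (SK) model and every pure $p$-spin model, any fixed nonzero field and evolution time give a gap of at most $e^{-cN}$ at every finite temperature. This remains true when the parameters are randomized or tuned to the instance within a compact range. At high temperature, the quantum chain is therefore exponentially slower than single spin flips on the SK model. A quantitative version covers time-dependent fields. For the SK model at weak field and low temperature, we also show that at all times, including the long-time limit, the gap is exponentially smaller than that of uniform guessing.

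## I. Introduction

Many problems in statistical physics, inference and optimization require samples from the Boltzmann distribution

$$\pi(x)=\frac{1}{\mathcal Z}e^{-\beta H_c(x)},\qquad x\in\{\pm1\}^N, \tag{1}$$

of a classical Hamiltonian $H_c$. Layden *et al.* [1] proposed a Metropolis chain whose trial moves come from a quantum quench. They observed favourable scaling of its spectral gap on small spin glasses.

Orfi and Sels showed that no unital proposal gives a speedup on a marked-item problem [2]. In Ref. [3] they bounded the long-time gap by the inverse participation ratio (IPR) of classical configurations in the eigenbasis of the quench, and concluded that a fully ergodic quench has no advantage over uniform proposals. They treated the Ising chain exactly. For the SK and 3-spin models, the IPR and the gap were computed numerically for $N\le14$. Later studies of the parameter landscape [4] and of ramped fields [5] are also numerical for spin glasses.

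More is known about local chains. For the SK model, single-spin heat-bath updates have a gap of order $1/N$ when $\beta<1/4$ [6], and an exponentially small gap at low temperature [7]. There are also lower bounds on the mixing time of local quantum Gibbs samplers [8]. These do not apply to a quench, which flips a finite fraction of the spins in one step.

In this work the IPR is replaced by a thermal overlap that can be estimated without knowing the eigenstates. We show that a proposal of bounded duration which rearranges the interactions must heat the system, and that it then has an exponentially small gap (Theorem 1). Every nontrivial quench is of this kind (Theorem 2). The long-time limit is treated at weak field (Theorem 3).

The proofs build on several earlier ideas. Our bound on operator growth follows Lucas [9], and the operator size of the square root of a Gibbs state is used in Ref. [10]. Tree-like limits and concentration bounds for dense spin glasses are known for the quantum approximate optimization algorithm [11,12]. Expanding around a moving coherent state is a standard mean-field method [13]. The weak-field result combines Sellke's energy wells [7] with the non-resonance argument of Yin, Nandkishore and Lucas [14]; see also Ref. [15].

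## II. Algorithm Overview

Write $X_i,Z_i$ for the Pauli operators. From the configuration $y$, the algorithm proposes $x$ with probability

$$Q(x|y)=|\langle x|U|y\rangle|^2,\qquad U=e^{-iHt},\qquad H=H_c+h\sum_iX_i . \tag{2}$$

Since $Q$ is symmetric, the move is accepted with probability $\min(1,e^{-\beta(H_c(x)-H_c(y))})$. The proposal stays symmetric if $h$ is replaced by a piecewise continuous *schedule* with $h(s)=h(t-s)$, as in Ref. [5]. It also stays symmetric if the parameters are redrawn at each step, which averages $Q$. The long-time limit is the average of $Q$ over all $t\ge0$.

The spectral gap of the transition matrix is $\delta=1-|\lambda_2|$. Reaching total variation distance $1/4$ from the worst initial state takes at least $(\delta^{-1}-1)\ln2$ steps [16].

We consider the spin glasses

$$H_c=\sum_{e\subset[N],\ 1\le|e|\le p}\sigma_e\,g_e\,Z_e,\qquad Z_e=\prod_{i\in e}Z_i,\qquad \sigma_e=\frac{\gamma_{|e|}}{N^{(|e|-1)/2}} . \tag{3}$$

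The $g_e$ are independent standard Gaussians, except that the fields ($|e|=1$) may instead all be uniform on $[-\sqrt3,\sqrt3]$. The $\gamma_l\ge0$ are bounded, and we fix an order $q\ge2$ for which $\gamma_q$ is a positive constant. The model is *pure* if only $\gamma_p$ is nonzero. The SK model with random fields and the 3-spin model of Ref. [3] are both of this form.

Throughout, $N$ is large. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $p$, $\gamma_q$ and the upper bound on the $\gamma_l$. We write $\mathbb E$ for the disorder average and set

$$\tau=2^{-N}\mathrm{Tr},\qquad \|O\|^2=\mathbb E\,\tau(O^\dagger O),\qquad \alpha_t(O)=U^\dagger OU,\qquad \mathcal V=\sum_e\sigma_e^2 .$$

Then $\mathcal V\le CN$. By a union bound, $\max_x|H_c(x)|\le CN$ with probability at least $1-e^{-N}$.

## III. Bottleneck Analysis

Every nonempty proper set $B$ of configurations gives the bound [16]

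$$\delta\le\frac{1}{\pi(B)\pi(B^c)}\sum_{x\in B,\,y\notin B}Q(y|x)\min\big(\pi(x),\pi(y)\big). \tag{4}$$

Take $B=\{x\}$ and $0<\lambda\le\beta$. Since $\min(1,e^{-\beta E})\le e^{-\lambda E}$ for all real $E$,

$$\delta\,(1-\pi(x))\le\sum_yQ(y|x)\,e^{-\lambda(H_c(y)-H_c(x))}.$$

Averaging over the auxiliary distribution $\tilde\pi\propto e^{-2\lambda H_c}$ gives

$$\delta\le\frac{\Omega_\lambda}{1-\max_x\tilde\pi(x)},\qquad \Omega_\lambda=\sum_{x,y}\sqrt{\tilde\pi(x)\tilde\pi(y)}\,Q(x|y)=\frac{\tau\big(e^{-\lambda H_c}\alpha_t(e^{-\lambda H_c})\big)}{\tau(e^{-2\lambda H_c})}. \tag{5}$$

In the long-time limit, with nondegenerate eigenstates $|n\rangle$, the overlap equals $\sum_n(\sum_x\sqrt{\tilde\pi(x)}\,|\langle x|n\rangle|^2)^2$. As $\lambda\to\infty$ it becomes the IPR of the classical ground state, if that state is unique. Thus $\Omega_\lambda$ is a thermal version of the quantity in Ref. [3].

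The advantage of Eq. (5) is that $\lambda$ may be small, whatever the value of $\beta$. A configuration only slightly colder than random is already a trap if the quench almost always heats it. Two quantities describe the proposal near infinite temperature:

$$\varepsilon^2=\frac1N\|\alpha_t(H_c)-H_c\|^2,\qquad \nu=\frac14\|\alpha_t(Z_e)-Z_e\|^2\quad(|e|=q). \tag{6}$$

Suppose a move is proposed from a uniformly random configuration. Then $\varepsilon^2N$ is its mean squared energy change, and $\varepsilon\le C$. The *mobility* $\nu$ is the probability that a given $q$-spin interaction changes sign.

**Proposition 1.** *For any schedule and any $0<\lambda\le c\,\varepsilon^2e^{-Ct}$,*

$$\mathbb E\,\tau\big(e^{-\lambda H_c}\alpha_t(e^{-\lambda H_c})\big)\le C\exp\big(2\lambda^2\mathcal V-c\,\varepsilon^2\lambda^2N\big). \tag{7}$$

*For every $y>0$, with probability at least $1-e^{-cy^2/(\lambda^2N)}$,*

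$$\ln\tau(e^{-2\lambda H_c})\ge2\lambda^2\mathcal V-C(\lambda^3N+\lambda\sqrt N+1)-y. \tag{8}$$

The proof is in Appendix A. It represents $e^{-\lambda H_c}$ as a dilute coherent state of about $\lambda^2N$ bosons. The dynamics rotates each boson by an angle of order $\varepsilon$, and collisions are too rare to restore the overlap.

A proposal could escape this bound only by moving spins while conserving $H_c$. The next result, proved in Appendix B, limits that possibility.

**Proposition 2.** *For any schedule, $\varepsilon\ge c\,\nu^2e^{-Ct}$.*

**Theorem 1.** *Let $\beta>0$. Take any schedule of duration $t$, where the schedule and $t$ may depend on $N$ but not on the couplings. With probability at least $1-Ce^{-\Gamma}$,*

$$\delta\le Ce^{-\Gamma},\qquad \Gamma=c\,\min(1,\beta)^2\,\nu^{16}\,e^{-Ct}\,N. \tag{9}$$

*The constants do not depend on the strength or shape of the schedule.*

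*Proof.* Set $\lambda=c_0\min(1,\beta)\varepsilon^2e^{-Ct}$ with $c_0$ small, and $k=\lambda^2N$. By Proposition 2, it suffices to prove the claim with $c\varepsilon^4k$ in place of $\Gamma$. We may assume that $\varepsilon^4k$ exceeds a large constant.

The error $C(\lambda k+\sqrt k+1)$ in Eq. (8) is then a small multiple of $\varepsilon^2k$. Take $y$ to be another small multiple, and apply Markov's inequality to Eq. (7). This gives $\Omega_\lambda\le e^{-c\varepsilon^2k}$ except with probability $Ce^{-c\varepsilon^4k}$. Finally, $\tilde\pi(x)\le2^{-N}e^{C\lambda N}\le1/2$ when $\max|H_c|\le CN$, so Eq. (5) gives $\delta\le2\Omega_\lambda$. ∎

In particular, a ramp whose mobility is bounded below needs a duration at least of order $\ln N$ to reach an inverse polynomial gap.

## IV. Performance

### A. Finite Evolution Times

To apply Theorem 1 to a quench, one must exclude revivals, in which the spins return to their initial values. Identical independent spins do revive. Appendix B shows that spin glasses do not.

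**Proposition 3.** *Let the field $h$ be constant.*

*(a) If $q$ is even, $|h|\ge h_0>0$ and $0<t_0\le t\le\ln N$, then $\nu\ge c(1+t)^{-16}$, where $c$ also depends on $h_0,t_0$.*

*(b) For a pure model of odd order, $\nu$ is bounded below by a positive constant on each compact subset of $\{h\ne0,\ t>0\}$, for all large $N$.*

**Theorem 2.** *Suppose that $q$ is even or that the model is pure. Let $\beta>0$ and let $\mathcal K\subset\{h\ne0,\ t>0\}$ be compact. There is $c>0$, depending also on $\beta$ and $\mathcal K$, such that with probability at least $1-e^{-cN}$,*

$$\delta\le e^{-cN} \tag{10}$$

*simultaneously for all quenches with $(h,t)\in\mathcal K$ and all random mixtures of them.*

*Proof.* Propositions 2 and 3 bound $\varepsilon$ below on $\mathcal K$, so one small constant $\lambda\le\beta$ works throughout $\mathcal K$. By Proposition 1, there are $\kappa>0$ and an event $\mathcal G$ of probability at least $1-e^{-cN}$ such that

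$$\mathbb E[\Omega_\lambda\mathbf 1_{\mathcal G}]\le Ce^{-\kappa N}$$

at every point of $\mathcal K$. We include the bound $\max|H_c|\le CN$ in $\mathcal G$.

Choose a net in $\mathcal K$ of spacing $e^{-\kappa N/4}$ with $O(e^{\kappa N/2})$ points. By Markov's inequality and a union bound, $\Omega_\lambda\le e^{-\kappa N/4}$ on the whole net, except with exponentially small probability.

Now $\sqrt{\Omega_\lambda}$ is the Hilbert-Schmidt norm of $\tilde\pi^{1/4}U\tilde\pi^{1/4}$. By Hölder's inequality it is 1-Lipschitz in $U$ for the operator norm, so on $\mathcal G$ it is $CN$-Lipschitz in $(h,t)$. Hence $\Omega_\lambda$ is exponentially small on all of $\mathcal K$. As $\Omega_\lambda$ is linear in $Q$, the same holds for mixtures, and Eq. (5) finishes the proof. ∎

Theorem 2 covers the SK and 3-spin models, the randomized protocol of Ref. [1], and parameters optimized within $\mathcal K$ for each instance. For the SK model at $0<\beta<1/4$, comparison with Ref. [6] shows an exponential slowdown relative to local updates.

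For even $q$, Theorem 1 and Proposition 3(a) also allow the parameters to grow with $N$. They give $\Gamma\ge cNe^{-Ct}$, uniformly in $|h|\ge h_0$. Thus $\delta\le e^{-\sqrt N}$ with high probability whenever $t_0\le t\le c\ln N$.

### B. Arbitrary Evolution Times

Consider now the SK model

$$H_c=-\sum_{i<j}J_{ij}Z_iZ_j+\sum_if_iZ_i, \tag{11}$$

where $J_{ij}\sim\mathcal N(0,1/N)$ and the $f_i$ are uniform on $[-f,f]$, with $0\le f\le1/4$. Reference [3] takes $f=1/4$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For any field $h$, possibly depending on $N$, with probability $1-o(1)$,*

$$\delta\le C^N\left(|h|^{cN}+e^{-c\beta N}\right) \tag{12}$$

*simultaneously for all $\beta>0$, all evolution times, all mixtures of times, and the long-time limit.*

The proof is in Appendix C. It uses two results on the classical energy landscape [17,18], which are stated there. For a small constant field and a large constant $\beta$, Eq. (12) gives $\delta\le4^{-N}$. The uniform proposal has transition probabilities at least $2^{-N}\pi(y)$, so its gap is at least $2^{-N}$. A weak quench is therefore exponentially worse than uniform guessing, however long it runs.

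Theorem 2 excludes fields that vanish with $N$, such as the choice $h\sim N^{-1/2}$ that gives polynomial scaling for the Ising chain [3]. At low temperature this exception can be removed, as Appendix C also shows.

**Corollary.** *There is an absolute $\beta_0$ such that the following holds for the model (11), every $\beta\ge\beta_0$ and every $T<\infty$. For any sequences $h_N\in\mathbb R$ and $t_N\in[0,T]$, one has $\delta\le e^{-c(T)N}$ with probability $1-o(1)$. Within the range $|h|,t\le T$, the two parameters may also depend on the instance.*

## V. Conclusion

For the SK and $p$-spin models, exponentially slow mixing of the quantum-enhanced chain does not require an ergodicity hypothesis. At bounded evolution time, a proposal that rearranges the interactions also heats, and this creates traps at every temperature. In the low-temperature SK model, weak fields fail as well, because they cannot move the chain out of an energy well at any time.

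The long-time limit at intermediate field is not covered, and there the IPR bound of Ref. [3] still needs information about the eigenstates. The rates in Theorems 1 and 2 are not optimized, so they do not exclude a polynomial advantage over classical chains that are themselves exponentially slow. Chains that alternate quenches with local updates also fall outside Theorem 2.

## Appendix A: Thermal Overlap Upper Bound

We prove Proposition 1 for a constant field. None of the final estimates depends on $h$, so the same argument applies to a product of constant-field evolutions of total duration $t$. General schedules follow by approximation at fixed $N$. The same remark applies to Proposition 2.

### 1. Diagrams

Let $\varphi_n$ be the orthonormal polynomials of the law of $g_e$. They have parity $(-1)^n$ and satisfy

$$g\varphi_n=b_{n+1}\varphi_{n+1}+b_n\varphi_{n-1}.$$

Here $b_n^2=n$ in the Gaussian case and $b_n^2=3n^2/(4n^2-1)\le n$ in the uniform case.

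A *diagram* $G$ consists of a finite vertex set, edge multiplicities $m_e\ge0$ for $1\le|e|\le p$, and a set $S$ of marked vertices. Every vertex must be marked or lie in an edge of positive multiplicity. Let $v$ be the number of vertices, let $|m|=\sum_em_e$, and call $n=v+|m|$ the *size*.

The diagram $G\pm e$ has $m_e$ changed by one, with vertices added or deleted as needed. The diagram $G^i$ has the mark at $i$ toggled. A set of vertices is *active* if it contains an odd number of marks.

For diagrams on subsets of $[N]$, the operators

$$O_G=\prod_e\varphi_{m_e}(g_e)Z_e^{m_e}\prod_{i\in S}X_i$$

are orthonormal. The evolution is $\alpha_t=e^{itL}$ with $L=[H,\cdot\,]$, and the Pauli relations give

$$LO_G=2\sum_{e\ \mathrm{active}}\sigma_e\big(b_{m_e+1}O_{G+e}+b_{m_e}O_{G-e}\big)-2h\sum_{i:\ \deg i\ \mathrm{odd}}O_{G^i}. \tag{A1}$$

Degrees are counted with multiplicity.

Let $\mathcal F$ be the space of functions on isomorphism classes of diagrams, with any number of vertices, under the norm

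$$\|f\|^2=\sum_v\frac1{v!}\sum_{G\text{ on }[v]}|f(G)|^2=\sum_{[G]}\frac{|f(G)|^2}{|\mathrm{Aut}\,G|}.$$

This is the bosonic Fock space whose particles are the connected diagrams. Its symmetric product is

$$(f*f')(G)=\sum_{G=G_1\sqcup G_2}f(G_1)f'(G_2),$$

where the sum is over splittings of the set of components. A one-particle vector $w$ defines the coherent vector $\Phi_w(G)=\prod_Kw(K)$, a product over the components $K$ of $G$. It satisfies $\|\Phi_w\|^2=e^{\|w\|^2}$.

Define $\iota f=\sum_GN^{-v(G)/2}f(G)O_G$, where the sum is over diagrams on subsets of $[N]$. Counting vertex sets gives

$$\iota^\dagger\iota=\omega(v),\qquad \omega(v)=\prod_{0\le j<v}(1-j/N)\in[0,1]. \tag{A2}$$

In particular, $\iota$ is a contraction.

### 2. Free evolution and collisions

For $1\le l\le p$ and $0\le d<l$, put $j=l-1-d$ and define

$$(F_{l,d}f)(G)=\frac1{j!}\sum_Ib_{m_e+1}f(G+e).$$

Here $I$ runs over the active $(d+1)$-sets of vertices of $G$, and $e$ consists of $I$ and $j$ new vertices. The adjoint is

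$$(F_{l,d}^\dagger f)(G)=\sum_eb_{m_e}f(G-e),$$

summed over active edges of size $l$ whose removal deletes exactly $j$ vertices. It raises the size by $j+1$.

Apply Cauchy-Schwarz to the last sum, using $\sum_eb_{m_e}^2\le|m|$. Since the smaller diagram has at most $v^{d+1}$ sets $I$,

$$\|F_{l,d}^\dagger f\|+\|F_{l,d}f\|\le C\|n^{1+d/2}f\|. \tag{A3}$$

Let $L_X$ be the toggling term of Eq. (A1). Comparing coefficients gives $L\iota=\iota L_N$, where

$$L_N=L_X+2\sum_{l,d}\gamma_lN^{-d/2}\big(F_{l,d}^\dagger+\chi_j(v)F_{l,d}\big),\qquad \chi_j(v)=\prod_{0\le i<j}\Big(1-\frac{v+i}N\Big).$$

The factor $\chi_j$ comes from the $\binom{N-v}j$ choices of new vertices. Split $L_N=L_0+V$, with

$$L_0=L_X+2\sum_l\gamma_l\big(F_{l,0}^\dagger+F_{l,0}\big).$$

An edge with $d=0$ is attached at a single marked vertex, so $L_0$ never creates, destroys, splits or merges components. It is therefore a one-body operator on $\mathcal F$. In particular, $e^{isL_0}$ respects the product $*$ and maps $\Phi_w$ to $\Phi_{w_s}$, where $w_s=e^{isL_0}w$.

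Write $\|f\|_\mu=\|e^{\mu n}f\|$.

**Lemma A1.** *For $0\le\mu\le1$ and $s\ge0$, one has $\|e^{isL_0}f\|_{\mu e^{-Cs}}\le\|f\|_\mu$. The same holds for $\alpha_s$ on the closed span of the $O_G$.*

*Proof.* Both generators have the form $L_X+\sum_{a=1}^p(\Lambda_a+\Lambda_a^\dagger)$, where $\Lambda_a$ raises the size by $a$ and $\|\Lambda_af\|\le C\|nf\|$. For $L_0$ this is Eq. (A3). For $L$ it follows from the same Cauchy-Schwarz estimate and $\sum_{e\cap S\ne\emptyset}\sigma_e^2\le C|S|$.

The term $L_X$ commutes with $n$ and obeys $\|L_Xf\|\le2|h|\,\|nf\|$. Finitely supported vectors are thus analytic vectors, and they form a core.

First truncate the generator to bounded size, and let $f_s$ be the resulting evolution. For $\psi=e^{\mu(s)n}f_s$,

$$\frac d{ds}\|\psi\|^2\le2\mu'\langle\psi,n\psi\rangle+4\sum_a\sinh(\mu a)\,|\langle\psi,\Lambda_a\psi\rangle|\le2(\mu'+C\mu)\langle\psi,n\psi\rangle .$$

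The right side vanishes for $\mu(s)=\mu e^{-Cs}$. Strong convergence of the truncated evolutions and Fatou's lemma remove the truncation. ∎

By Eq. (A3), $V$ is a finite sum of terms that shift the size by at most $p$. On size $n$, each has norm at most $Cn[(n/N)^{1/2}+(n/N)^p]$. Consequently,

$$\|Vf\|_{\mu-b}\le Cb^{-3/2}N^{-1/2}\|f\|_\mu\qquad(1/N\le b\le\mu\le1). \tag{A4}$$

For $f$ with a finite weighted norm, Duhamel's formula reads

$$\alpha_t\iota f=\iota e^{itL_0}f+i\int_0^t\alpha_{t-s}\,\iota\,Ve^{isL_0}f\,ds. \tag{A5}$$

Together with Lemma A1 and Eq. (A4), it yields

$$\|\alpha_t\iota f-\iota e^{itL_0}f\|\le Ce^{Ct}N^{-1/2}\|e^nf\|. \tag{A6}$$

If the weight $e^{-Ct}$ falls below $1/N$, this bound holds trivially.

To reach exponential accuracy, we need to know that a collision disturbs only a few particles. Let $\mathcal E_r(w)$ consist of the vectors $f*\Phi_w\in\mathcal F$ for which $f$ is supported on diagrams with at most $r$ components. Such an $f$ is automatically square summable, since it equals $(f*\Phi_w)*\Phi_{-w}$ and has bounded particle number.

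**Lemma A2.** *On vectors with a finite weighted norm, $V$ maps $\mathcal E_r(w)$ into $\mathcal E_{r+p}(w)$, and multiplication by $v$ maps it into $\mathcal E_{r+1}(w)$. If $\psi\in\mathcal E_r(w)$, $\psi'\in\mathcal E_r(w')$ and $\Delta=\|w-w'\|$, then*

$$|\langle\psi,\psi'\rangle|\le e^{-\Delta^2/2+2\Delta\sqrt r}\,\|\psi\|\,\|\psi'\|. \tag{A7}$$

*Proof.* The identity $v(f*\Phi_w)=(vf+f*(vw))*\Phi_w$ proves the claim about $v$.

Each summand of $(F_{l,d}^\dagger\psi)(G)$ alters one component of $G$, and each summand of $(F_{l,d}\psi)(G)$ alters at most $d+1$. Expand $\psi=f*\Phi_w$ and absorb these components into the first factor. All other components assigned to $\Phi_w$ keep their weights $w(K)$. The polynomial $\chi_j(v)$ adds at most $j$ further components, and $d+1+j\le p$. This proves the claim about $V$.

The space $\mathcal E_r(w)$ is the image of the sector with at most $r$ particles under the unitary displacement by $w$. Up to a phase, the relative displacement is

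$$e^{-\Delta^2/2}\,e^{a^\dagger(w'-w)}e^{-a(w'-w)},$$

where $a$ and $a^\dagger$ are the annihilation and creation operators. On that sector, $e^{\pm a(w'-w)}$ has norm at most $e^{\Delta\sqrt r}$. ∎

### 3. The Boltzmann weight as a coherent vector

For $z=\pm1$ and $|s|\le1$, expand

$$e^{-sgz}=\mathbb E[e^{-sg}]\sum_{n\ge0}d_n(s)\varphi_n(g)z^n .$$

Then $d_0=1$, $d_1(s)=-s+O(s^3)$ and $|d_n(s)|\le(C|s|)^n$. In the Gaussian case $d_n=(-s)^n/\sqrt{n!}$. In the uniform case the bounds follow from Taylor's theorem and the orthogonality of $\varphi_n$ to lower powers.

In both cases $\mathbb Ee^{-sg}\le e^{s^2/2}$. Multiplying over edges gives the exact representation

$$e^{-\lambda H_c}=\mathcal M\,\iota\Phi_w,\qquad 0<\mathcal M\le e^{\lambda^2\mathcal V/2}. \tag{A8}$$

Here $w(K)=N^{v/2}\prod_ed_{m_e}(\lambda\sigma_e)$ on unmarked connected diagrams with $v\le N$, and $w=0$ otherwise.

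Let $u$ equal $\gamma_l$ on the diagram made of one unmarked edge of size $l$, and zero on all others. Then $H_c=\sqrt N\,\iota u$ and $N\|u\|^2=\mathcal V+O(1)$. Put $k=\lambda^2N$. We claim that, for small $\lambda$,

$$\|w+\sqrt k\,u\|\le C\lambda\sqrt k,\qquad \|e^nw\|^2\le Ck. \tag{A9}$$

Diagrams with $|m|=1$ satisfy these bounds directly. A diagram $K$ with $v\le N$ has at least $(N/e)^v/|\mathrm{Aut}\,K|$ copies in $[N]$, and $v\le p|m|$ if it is unmarked. The contribution of $|m|\ge2$ to $\|e^nw\|^2$ is therefore at most

$$\sum_{\substack{K\subset[N]\text{ connected, unmarked}\\|m|\ge2}}\ \prod_e(C\lambda\sigma_e)^{2m_e}. \tag{A10}$$

Choose a constant $\lambda_0$ so small that $y_e=\sum_{j\ge1}(C\lambda_0\sigma_e)^{2j}$ satisfies $\sum_{e\ni i}y_e\le3^{-p}$ for every $i$. Let $Y_j$ be the total $y$-weight of the connected sets of at most $j$ edges that contain a given vertex, including the empty set. Decomposing at that vertex gives

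$$Y_{j+1}\le\prod_{e\ni i}(1+y_eY_j^p),$$

so $Y_j\le3$ by induction. The sum (A10) is thus at most $3N$ at $\lambda_0$, and at most $3N(\lambda/\lambda_0)^4$ for smaller $\lambda$. This proves Eq. (A9).

Write $\Phi=\Phi_w$. Since $e^{2\mu n}-1\le\mu e^{2n}$ for $0\le\mu\le1$, Eq. (A9) also gives

$$\|\Phi\|_\mu\le e^{C\mu k}\|\Phi\|. \tag{A11}$$

### 4. The overlap

By Cauchy-Schwarz, the left side of Eq. (7) is at most $e^{2\lambda^2\mathcal V}$. We may therefore assume that $\varepsilon^2k$ exceeds a large constant. In particular, $N^{-1/2}\le\lambda$.

Equation (A6), applied to $u$, gives $\|u_t-u\|\ge\varepsilon-Ce^{Ct}\lambda$. With Eq. (A9) and the hypothesis on $\lambda$, this implies

$$\Delta:=\|w_t-w\|\ge\tfrac12\varepsilon\sqrt k .$$

Choose $r=\lfloor c_1\varepsilon^2k\rfloor\ge1$, with $c_1$ small enough that $r\le k\le N/2$ and $pr\le\Delta^2/64$.

Iterate Eq. (A5) $r$ times on $\Phi$, and consider a term with $j\le r$ insertions of $V$. After $i$ insertions and elapsed time $s$, measure the vector with the weight $\mu=(j-i)e^{-Cs}/k$. The initial cost is $e^{Cj}$, by Eq. (A11). The free evolutions cost nothing, by Lemma A1. Each insertion costs at most $C\lambda ke^{Ct}$, by Eq. (A4) with $b=e^{-Cs}/k\ge1/N$.

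After integration over the ordered times, this term has norm at most

$$\frac{A^j}{j!}\|\Phi\|,\qquad A=C\lambda ke^{Ct}.$$

The same estimate applies to the remainder, because $\alpha_s$ is unitary and $\iota$ is a contraction. The constants in the hypothesis on $\lambda$ can be chosen so that $A\le r/100$. Then $A^r/r!\le e^{-3r}$, and Lemma A2 gives

$$\|\alpha_t\iota\Phi-\iota\Psi\|\le e^{-3r}\|\Phi\|,\qquad \Psi\in\mathcal E_{pr}(w_t),\qquad \|\Psi\|\le e^A\|\Phi\|, \tag{A12}$$

where $\Psi$ is the sum of the terms with $j<r$.

It remains to treat the factor $\omega(v)$ in Eq. (A2). Let $\omega_r$ keep the terms of order $N^{-j}$ with $j<r$ in that product. It is a polynomial in $v$ of degree at most $2r$, so $\omega_r\Phi\in\mathcal E_{pr}(w)$. Moreover,

$$|\omega(v)-\omega_r(v)|\le r\,\frac{(v^2/2N)^r}{r!}.$$

For $v\le N$ this follows from Bonferroni's inequality. For $v>N$ one has $\omega=0$ and $v^2/2N\ge r$, so each retained term is at most $(v^2/2N)^r/r!$.

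Using $v^{2r}\le k^{2r}e^{rv/k}$ and Eq. (A11), we obtain

$$\|(\omega-\omega_r)\Phi\|\le\frac{(C\lambda^2k)^r}{r!}\|\Phi\|\le e^{-3r}\|\Phi\|. \tag{A13}$$

Equation (A7) bounds $|\langle\omega_r\Phi,\Psi\rangle|$ by $2e^{A-\Delta^2/4}\|\Phi\|^2$. Combining this with Eqs. (A12) and (A13) gives

$$|\langle\iota\Phi,\alpha_t\iota\Phi\rangle|\le4e^{-2r}\|\Phi\|^2 .$$

Finally, $\ln\|\Phi\|^2=\|w\|^2\le\lambda^2\mathcal V+C\lambda k+C$, and $C\lambda k\le r$. Equation (7) now follows from Eq. (A8).

### 5. The partition function

Let $W=\tau(e^{-2\lambda H_c})$. Since $\ln\mathbb Ee^{sg}=s^2/2+O(s^4)$,

$$\mathbb EW\ge e^{2\lambda^2\mathcal V-C\lambda^4N}.$$

For any two configurations, $\sum_e\sigma_e^2x_ex'_e\le C|x\cdot x'|+C$, where $x_e=\prod_{i\in e}x_i$. Averaging over independent uniform $x,x'$ gives

$$\mathbb EW^2\le Ce^{4\lambda^2\mathcal V}\,\mathbb E_{x,x'}e^{C\lambda^2|x\cdot x'|}\le Ce^{4\lambda^2\mathcal V+C\lambda^4N}.$$

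By the Paley-Zygmund inequality, $W\ge\mathbb EW/2$ with probability at least $ce^{-C\lambda^4N}$.

A uniform variable is a Lipschitz image of a Gaussian, so $\ln W$ is a $C\lambda\sqrt N$-Lipschitz function of independent Gaussians. Gaussian concentration forces

$$\mathbb E\ln W\ge\ln(\mathbb EW/2)-C\lambda\sqrt N\sqrt{1+\lambda^4N}.$$

A second application of concentration gives Eq. (8). ∎

## Appendix B: Heating and Absence of Revivals

### 1. Proof of Proposition 2

Let $D=\alpha_t(H_c)-H_c$ and $K_e=\int_0^t\alpha_s(Z_e)\,ds$, where $|e|=q$. Differentiating with respect to $g_e$ gives

$$\partial_eD=\sigma_e\big(\alpha_t(Z_e)-Z_e+i[K_e,\alpha_t(H_c)]\big).$$

Multiply by $\alpha_t(Z_e)$ and take the trace. The commutator drops out, because $\alpha_t(Z_e)$ commutes with $\alpha_t(H_c)$. Hence

$$2\sigma_e\nu=\mathbb E\,\tau\big(\alpha_t(Z_e)\,\partial_eD\big)\le\|\partial_eD\|.$$

For Hermite polynomials $\varphi_n'=\sqrt n\,\varphi_{n-1}$, so $\sum_{|e|=q}\|\partial_eD\|^2\le\langle D,nD\rangle$. Lemma A1 gives $\|nD\|\le Ce^{Ct}\sqrt N$. Therefore

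$$cN\nu^2\le\|D\|\,\|nD\|\le Ce^{Ct}\varepsilon N .\qquad∎$$

### 2. Consequences of a small mobility

From now on $h$ is constant, with $|h|\ge h_0$. We first show that

$$\eta:=\|\alpha_t(X_1)-X_1\|\le C\nu^{1/4}. \tag{B1}$$

For $|e|=q$, put $D_e=\alpha_t(Z_e)-Z_e$, so that $\|D_e\|=2\sqrt\nu$. We have $LZ_e=2h\sum_{i\in e}X_iZ_e$ and $\|L^2Z_e\|\le C|h|(1+|h|)$. Since $L$ commutes with $\alpha_t$,

$$\|LD_e\|^2\le\|D_e\|\,\|L^2D_e\|\le C|h|(1+|h|)\sqrt\nu .$$

It follows that $\alpha_t$ moves $\sum_{i\in e}X_i=(LZ_e)Z_e/2h$ by at most $C\nu^{1/4}$. The operator $X_1$ is a fixed linear combination of these sums over the $q$-subsets of $\{1,\dots,q+1\}$, which proves Eq. (B1).

Conjugating by $X_i$ and reversing every $g_e$ with $i\in e$ preserves both $H$ and the law of the couplings. By this gauge symmetry, a uniformly random initial state may be replaced by the all-up state $|x^+\rangle$.

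Let $\langle\cdot\rangle_s$ denote the expectation in $e^{-iHs}|x^+\rangle$, averaged over the disorder. With $\hat z=N^{-1}\sum_iZ_i$, permutation symmetry gives

$$R(s):=\mathbb E\,\tau\big(\alpha_s(Z_e)Z_e\big)=\langle Z_e\rangle_s=\langle\hat z^q\rangle_s+O(1/N),\qquad R(t)=1-2\nu. \tag{B2}$$

Let $M$ be the average of $Z_{e\setminus\{1\}}$ over the $q$-sets $e\ni1$. Then $M=\hat z^{q-1}+O(1/N)$ in operator norm. Define

$$U_a=e^{-it(H+aZ_1M)},\qquad |x^-\rangle=X_1|x^+\rangle .$$

Adding $aZ_1M$ shifts the Gaussian couplings by a vector of squared length $a^2/\big[\sigma_e^2\binom{N-1}{q-1}\big]\le Ca^2$. By Cauchy-Schwarz with the Gaussian likelihood ratio, every function $Y\ge0$ of the couplings satisfies

$$\mathbb E\,Y(g+\text{shift})\le e^{Ca^2}(\mathbb E\,Y^2)^{1/2}. \tag{B3}$$

An approximate revival therefore survives the shift:

$$\mathbb E\,\big\|U_a|x^-\rangle-X_1U_a|x^+\rangle\big\|\le e^{Ca^2}\eta. \tag{B4}$$

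The added term gives these two states opposite phases, which will contradict Eq. (B4) when $\eta$ is small.

### 3. Even order

Let $f(a)=\mathbb E\langle x^+|U_a^\dagger X_1U_a|x^-\rangle$. Equation (B4) gives $|f(a)-1|\le C\eta$ for $|a|\le2$, and $|f''|\le4t^2$. Taylor's theorem at $a=\sqrt\eta$ yields

$$|f'(0)|\le C(1+t)^2\sqrt\eta .$$

We can also differentiate $f$ directly. In the undifferentiated factor of each term, use Eq. (B4) at $a=0$ to exchange $U|x^-\rangle$ and $X_1U|x^+\rangle$. By gauge symmetry, the mean of $Z_1M$ at time $s$ is $\pm R(s)$ for the initial state $|x^\pm\rangle$. Hence

$$f'(0)=2i\int_0^tR(s)\,ds+O(t\eta).$$

For even $q$, Eq. (B2) gives $R\ge-C/N$. Comparing with evolution under the transverse field alone gives $R(s)=\cos^q(2hs)+O(s)$, uniformly in $h$. Also $\int_0^{s_0}\cos^q(2hs)\,ds\ge cs_0$ for all $h$ and $s_0$.

Taking a small constant $s_0\le t_0$, we get $\int_0^tR\ge c$ for $t_0\le t\le\ln N$. Thus $\sqrt\eta\ge c(1+t)^{-2}$, and Eq. (B1) proves Proposition 3(a). ∎

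### 4. Pure models of odd order

Here $q=p$, and the variables $g_i$ attached to single sites do not enter $H$. Let $u'\in\mathcal F$ be the indicator of one unmarked edge of size one, so that $\iota u'=N^{-1/2}\sum_ig_iZ_i$. Set $z(s)=\langle u',e^{isL_0}u'\rangle$.

Applying Eq. (A6) to $u'$ and to $u'*u'$ gives

$$\langle\hat z\rangle_s\to z(s),\qquad \langle\hat z^2\rangle_s\to z(s)^2, \tag{B5}$$

uniformly in $h$ and in bounded $s$. So $\hat z$ concentrates at the real number $z(s)\in[-1,1]$, and $\nu\to(1-z(t)^p)/2$ uniformly.

The function $z$ is continuous in $(h,s)$, by Duhamel's formula and Lemma A1. It is analytic in $s$, because $u'$ is an analytic vector, and $z(0)=1$. By compactness, it suffices to exclude $z(t)=1$ at a fixed $h\ne0$ and $t>0$.

Suppose that $z(t)=1$, so that $\eta\to0$. Put

$$\theta(s)=\int_0^sz(s')^{p-1}ds',\qquad I(a)=\sup_{s\le t}\Big|\int_0^se^{2ia\theta(s')}ds'\Big| .$$

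As $p-1$ is even, $\theta(t)>0$. As $\theta'$ has finitely many zeros in $[0,t]$, integration by parts away from them shows that $I(a)\to0$ when $a\to\infty$.

Fix $a$, and let $\tilde U_a$ be generated by $H+a\theta'(s)Z_1$. By Eqs. (B3) and (B5), $M$ concentrates at $\theta'(s)$ under the shifted evolution of either state $|x^\pm\rangle$. Duhamel's formula then gives

$$\mathbb E\|(U_a-\tilde U_a)|x^\pm\rangle\|\to0\qquad(N\to\infty).$$

Let $H'=H-hX_1$, which commutes with $Z_1$, and write

$$\tilde U_a=e^{-ia\theta(t)Z_1}e^{-iH't}\,\mathcal W(t).$$

Then $i\mathcal W'=\mathcal A\mathcal W$, where

$$\mathcal A(s)=h\sum_\pm e^{\pm2ia\theta(s)}\,e^{iH's}S_\pm e^{-iH's}$$

and $S_\pm$ are the raising and lowering operators of spin 1.

Since $\|[H',S_\pm]\|\le C$, integration by parts shows that $K(s)=\int_0^s\mathcal A$ obeys $\|K(s)\|\le CI(a)$. The constant may now depend on $h$ and $t$. A second integration by parts gives

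$$\mathcal W(t)-1=-iK(t)\mathcal W(t)+\int_0^tK\mathcal A\mathcal W\,ds .$$

The operator norm of $\mathcal A$ is $|h|$, so $\|\mathcal W(t)-1\|\le CI(a)$, uniformly in $N$. Gauge symmetry at the sites other than 1 transfers this bound to each of the states $|x^\pm\rangle$.

Consider the unit vectors $\psi_+=X_1e^{-iH't}|x^+\rangle$ and $\psi_-=e^{-iH't}|x^-\rangle$, which do not depend on $a$. Equation (B4) becomes

$$\limsup_{N\to\infty}\ \mathbb E\,\|\psi_+-e^{2ia\theta(t)}\psi_-\|\le CI(a).$$

Apply this at $a$ and at $a+\pi/(2\theta(t))$. The two phases are opposite, so the two norms add up to at least 2. For large $a$ this is a contradiction, which proves Proposition 3(b). ∎

## Appendix C: SK Model Upper Bound

### 1. Energy wells

We use two results on the zero-field part of Eq. (11). For every $\epsilon>0$, each holds with probability $1-o(1)$.

* **Stable configurations** ([17], Theorem 3). For any $\gamma<\gamma_*\approx0.3513$, there is a configuration $x^0$ with $x^0_i\sum_jJ_{ij}x^0_j\ge\gamma$ for all but $\epsilon N$ sites.
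* **Multiple peaks** [18]. There are two configurations with energies within $\epsilon N$ of the minimum and with overlap $|y\cdot y'|\le\epsilon N$.

The second-moment calculation in Ref. [17] includes a numerical verification, and Ref. [19] obtains the same threshold for binary couplings. Theorems 1 and 2 use neither result.

Take $\gamma=0.3$, and choose these three configurations as functions of $J$ alone. Their field energies are then $o(N)$ with high probability. We may also assume $\|J\|_{\rm op}\le3$. Let $E_0=H_c(x^0)$, and let $d(y)$ be the Hamming distance from $y$ to $\{x^0,-x^0\}$.

As in Ref. [7], flip a set $A$ of spins in $\pm x^0$, where $\rho N\le|A|\le2\rho N$. The energy rises by at least

$$2(0.3-0.25)|A|-C\sqrt\epsilon\,N-2\sum_{i,j\in A}J_{ij}x^0_ix^0_j .$$

A Gaussian union bound over all signed sets shows that the last sum is at most $C|A|\sqrt{\rho\ln(1/\rho)}$ with high probability. Choose first $\rho$ and then $\epsilon$ small. This gives a constant $\kappa>0$ such that

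$$H_c(y)\ge E_0+\kappa N\qquad\text{whenever }\rho N\le d(y)\le2\rho N. \tag{C1}$$

At least one of the two nearly orthogonal peaks, say $y^0$, has $d(y^0)\ge\rho N$. For small $\epsilon$ it also has $H_c(y^0)\le E_0+\kappa N/8$. Define

$$\mathcal L=\{y:H_c(y)\le E_0+\kappa N/4\},\qquad B=\mathcal L\cap\{d<\rho N\}.$$

By Eq. (C1), $d>2\rho N$ on $\mathcal L\setminus B$. Let $Q_*$ be the largest value of $Q(y|x)$ with $x\in B$ and $y\in\mathcal L\setminus B$.

Since $Q$ is doubly stochastic, the flow from $B$ to $\mathcal L^c$ is at most

$$\pi(\mathcal L^c)\le2^Ne^{-\beta\kappa N/8}\min\big(\pi(x^0),\pi(y^0)\big).$$

The flow from $B$ to $\mathcal L\setminus B$ is at most $2^NQ_*\min(\pi(B),\pi(B^c))$. As $x^0\in B$ and $y^0\notin B$, Eq. (4) gives

$$\delta\le2^{N+1}\big(Q_*+e^{-\beta\kappa N/8}\big). \tag{C2}$$

### 2. Absence of resonances

Let $d_0=\lfloor3\rho N/2\rfloor$. Let $H_1$ and $H_2$ be the compressions of $H$ to $\{d\le d_0\}$ and $\{d>d_0\}$.

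Temporarily regard $x^0$ as a fixed configuration. Condition on all the disorder except the standard Gaussian component $\xi$ of $\sqrt NJ$ along $(x^0_ix^0_j)_{i<j}$. This component contributes

$$-\xi\,a_N\big[(N-2d(y))^2-N\big],\qquad a_N\ge N^{-3/2}/2,$$

to $H_c(y)$. Every value of the bracket on $\{d\le d_0\}$ exceeds every value on $\{d>d_0\}$ by at least 1.

By the min-max principle, the difference between any ordered eigenvalue of $H_1$ and any ordered eigenvalue of $H_2$ is monotone in $\xi$, with slope at least $a_N$ in absolute value. This difference lies in $[-\zeta,\zeta]$ with probability at most $CN^{3/2}\zeta$.

Take $\zeta=10^{-N}$, and sum over at most $4^N$ pairs of eigenvalues and all $2^N$ choices of $x^0$. With probability $1-o(1)$,

$$\mathrm{dist}(\mathrm{spec}\,H_1,\mathrm{spec}\,H_2)\ge10^{-N}. \tag{C3}$$

### 3. Proof of Theorem 3

We may assume $|h|\le\kappa/8$, since otherwise Eq. (12) is trivial for large $C$. A normalized eigenvector $\psi$ of $H$ with eigenvalue $E$ satisfies

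$$|E-H_c(y)|\,|\psi(y)|\le|h|N\max_{y'\sim y}|\psi(y')|, \tag{C4}$$

where $y'$ runs over the neighbours of $y$. Fix $x\in B$ and $y\in\mathcal L\setminus B$.

Suppose first that $E\ge E_0+\kappa N/2$. Flipping $j$ spins changes $H_c$ by at most $C\sqrt{Nj}$. Hence $H_c\le E_0+3\kappa N/8$ within distance $cN$ of $x$. Iterating Eq. (C4) gives $|\psi(x)|\le(8|h|/\kappa)^{\lfloor cN\rfloor}$.

Suppose next that $E<E_0+\kappa N/2$. Equations (C1) and (C4) give $|\psi|\le(2|h|/\kappa)^{\rho N/3}$ on the layers $d=d_0$ and $d=d_0+1$. The restrictions $\psi_1,\psi_2$ of $\psi$ to the two regions therefore satisfy

$$\|(H_i-E)\psi_i\|\le|h|N\,2^{N/2}(2|h|/\kappa)^{\rho N/3},\qquad i=1,2.$$

By Eq. (C3), $E$ is at distance at least $10^{-N}/2$ from one of the two spectra. The corresponding restriction has norm at most $C^N|h|^{cN}$.

In both cases $|\psi(x)\psi(y)|\le C^N|h|^{cN}$. Summing over an orthonormal eigenbasis gives

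$$\sup_t|\langle y|e^{-iHt}|x\rangle|\le(2C)^N|h|^{cN}.$$

This bounds $Q_*$ for every time, and hence for mixtures of times and their limits. Equation (C2) proves the theorem. ∎

### 4. Proof of the Corollary

Going from $B$ to $\mathcal L\setminus B$ changes $d$ by more than $\rho N$. Let $\theta_0$ be a small absolute constant. There are two ranges in which the quench is nearly local.

If $|ht|\le\theta_0$, expand $U$ in the transverse field in the interaction picture. Each insertion flips one spin, and the remainder at order $j$ has norm at most $(|ht|N)^j/j!$. Taking $j=\lceil\rho N\rceil$ gives $Q_*\le(C\theta_0)^{cN}$.

If $t\le\theta_0$ and $ht\in\theta'+\frac\pi2\mathbb Z$ with $|\theta'|\le\theta_0$, write $U=e^{-iht\sum_iX_i}\,U_I$. Up to a phase and a possible global flip, which preserves $d$, the first factor is $e^{-i\theta'\sum_iX_i}$. The generator of $U_I$ has norm at most $CN$ and flips at most two spins. Each factor is thus within $(C\theta_0)^{cN}$ of an operator that changes $d$ by at most $\rho N/2$, so again $Q_*\le(C\theta_0)^{cN}$.

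Choose $\theta_0$ so that $Q_*\le8^{-N}$ in both ranges, and put $\beta_0=8\ln8/\kappa$. Equation (C2) then gives $\delta\le2\cdot4^{-N}$, simultaneously for all parameters in these ranges.

For the remaining parameters, fix a constant $t_0\ll\theta_0^2$. If $t<t_0$, the estimate $1-2\nu=\cos^2(2ht)+O(t)$ from Appendix B bounds $\nu$ below. If $t_0\le t\le T$, then $|h|\ge\theta_0/T$, and Proposition 3(a) bounds $\nu$ below. Theorem 1 proves the first claim.

For the second claim, apply Theorem 2 to the compact set $\{|h|,t\le T,\ |ht|\ge\theta_0\}$. The rest of the range $|h|,t\le T$ has $|ht|\le\theta_0$ and was treated above. ∎
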